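\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{SQRT-RCR: Passive RC Reduction on a Frequency Band with $p/\eps^2$ Nonzeros, Optimal up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced models of resistor-capacitor (RC) networks become dense as the number $p$ of ports grows. Multipoint moment matching methods such as \textbf{SMP-RCR} produce blocks with $p^2$ entries. This paper determines, up to logarithmic factors, how many nonzeros are needed in the worst case. Consider any RC network with positive elements in which every node has a path to ground. We prove that it has a passive, symmetric, port-preserving model with $\min\{p/\eps^2,p^2\}\log^{O(1)}(2p\kappa/\eps)$ nonzeros and relative error at most $\eps$ for all $s$ with $\re s\ge0$ and $\omega\le|s|\le\kappa\omega$. The bound is independent of the number of nodes and of the element values, and coupling capacitors are allowed. Conversely, for $\eps$ below an absolute constant, some networks require $\Omega(\min\{p/\eps^2,p^2\}/\log p)$ nonzeros. Thus an entire band, including its imaginary frequencies, costs no more than one real frequency, apart from logarithms. The main step writes each oscillating component of the port admittance as the square of a component that oscillates half as fast, and sparsifies the two factors separately. The results are asymptotic, and the model uses auxiliary nodes and may have negative elements.
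\end{abstract}

\section{Introduction}

Parasitic extraction produces RC networks that are too large to simulate together with the devices attached to them. RC reduction (\textbf{RCR}) replaces such a network by a smaller linear model with the same ports. When the number $p$ of ports is large, the usefulness of the model depends on its number of nonzeros as much as on its order.

\textbf{Krylov} methods such as \textbf{PRIMA} \cite{PRIMA} are accurate but return dense matrices. \textbf{TurboMOR} \cite{Turbo} obtains a block tridiagonal model, whose blocks are still dense. Elimination methods such as \textbf{SIP} \cite{SIP} and \textbf{SparseRC} \cite{SparseRC} limit fill-in by retaining internal nodes, but in their basic form they match only two moments.

\textbf{SMP-RCR} \cite{SMP} eliminates at $m$ real frequency points and matches two moments per point with $O(mp^2)$ nonzeros. Its sparsity control and deflation techniques lower this count on industrial examples, and \textbf{FlexRC} \cite{Flex} develops them further. Neither paper proves a subquadratic bound in $p$, and we know of no published bound of this kind on a frequency band.

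At a single real frequency the answer is known. There the network acts as a resistor network, its port admittance is a grounded Laplacian, and spectral sparsification leaves $O(p/\eps^2)$ resistors \cite{SS,BSS}. Matching lower bounds are known for sketches measured in bits \cite{CKST}. At an imaginary frequency the admittance is no longer a Laplacian. One can try to continue sparsified real-axis data analytically, but the imaginary axis lies halfway, in angle, between the data and the poles. Continuation over half of the available distance generally turns an error $\eta$ into $\sqrt\eta$ \cite{Tref}. This suggests a cost of $p/\eps^4$. We show that the loss can be avoided.

In this paper, we 1) approximate the port admittance at any one frequency in the right half-plane by a product of two matrices with $p/\eps^2$ nonzeros, up to logarithms (Theorem~\ref{th:point}); 2) assemble such products into one passive model that has relative error $\eps$ on a band of ratio $\kappa$ and has $\min\{p/\eps^2,p^2\}\log^{O(1)}(2p\kappa/\eps)$ nonzeros (Theorem~\ref{th:main}); 3) prove that, for small $\eps$, this count is optimal up to the logarithms (Theorem~\ref{th:lower}), and that fill-in under symmetric elimination orderings remains quadratic in the worst case (Theorem~\ref{th:fill}). The upper bounds hold for all networks with positive elements in which every node has a path to ground.

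The new ingredient is the square-root decomposition in Lemma~\ref{lem:root}. The other tools have earlier sources. Localization of electrical flows is due to Schild, Rao and Srivastava \cite{SRS}, and Li and Schild used it for sparsification onto terminals \cite{LS}. Our Lemma~\ref{lem:loc} adapts the heat-kernel proof of Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. The sampling step combines row sampling \cite{SS} with Maurey's empirical method \cite{Maurey}, and the model is built from Loewner matrices \cite{MA}.

Our model matches no moment exactly, and its band excludes $s=0$. Its order may be comparable to its number of nonzeros. Like other projected models, it may need negative elements when written as a netlist. The power of the logarithm is large, and we make no claim about running time or practical performance.

Section II fixes notation. Section III presents the framework and its error analysis, and Section IV gives the sparse realization. Section V proves the lower bounds, and Section VI concludes. The remaining proofs are in the Appendices.

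\section{Preliminaries}

\subsection{RC Reduction and Error Measures}

An RC network has $n$ nodes and a ground. Each branch $e$ is a resistor of conductance $g_e>0$ or a capacitor of capacitance $c_e>0$. Let $b_e\in\mathbb R^n$ be its signed incidence vector, with the ground coordinate omitted. Then
\[
G=\sum_{\text{resistors}}g_eb_eb_e^\top,\qquad C=\sum_{\text{capacitors}}c_eb_eb_e^\top,\qquad A(s)=G+sC .
\]
Throughout, every node is joined to ground by a path of branches, that is, $G+C\succ0$. The first $p$ nodes are the ports, $B=[I_p\ 0]^\top$, and $H(s)=B^\top A(s)^{-1}B$.

A \emph{model} is a pair of real $r\times r$ matrices $\widehat G,\widehat C$. Its transfer function is $\widehat H(s)=\widehat B^\top(\widehat G+s\widehat C)^{-1}\widehat B$ with $\widehat B=[I_p\ 0]^\top$, and its \emph{size} is $\nnz(\widehat G)+\nnz(\widehat C)$. We call it \emph{passive} if both matrices are symmetric positive semidefinite and their sum is definite. The error and the band are
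\[
E(s)=\frac{\|H(s)-\widehat H(s)\|}{\|H(s)\|},\qquad \mathbb B=\{s:\re s\ge0,\ \omega\le|s|\le\kappa\omega\},
\]
where $\omega>0$, $\kappa\ge1$ and $\|\cdot\|$ is the spectral norm. For real and imaginary $s$, $E$ is the quantity called $E_R$ and $E_C$ in \cite{SMP}. All implied constants are absolute.

Let $s=te^{\jmath\theta}$ with $t>0$ and $|\theta|\le\pi/2$. The matrix $A(t)^{-1/2}A(s)A(t)^{-1/2}$ has real orthonormal eigenvectors, and its eigenvalues lie on the segment from $1$ to $e^{\jmath\theta}$. Hence
\begin{equation}\label{eq:sector}
\|A(t)^{-1/2}A(s)A(t)^{-1/2}\|\le1,\qquad \|A(t)^{1/2}A(s)^{-1}A(t)^{1/2}\|\le\sqrt2 .
\end{equation}
The same holds for every passive model. Each point $\zeta$ of that segment satisfies $\re(e^{\jmath\theta/2}/\zeta)\ge1/\sqrt2$. Therefore
\begin{equation}\label{eq:H}
\|H(t)^{-1/2}H(s)H(t)^{-1/2}\|\le\sqrt2,\qquad \|H(t)\|\le\sqrt2\,\|H(s)\| .
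\end{equation}

\subsection{Multipoint Elimination}

Let $A_I(s)$ be the internal block of $A(s)$ and $A_C(s)$ the internal-to-port coupling block. For $s\notin(-\infty,0]$, elimination of the internal nodes gives
\[
U(s)=\begin{bmatrix}I_p\\-A_I(s)^{-1}A_C(s)\end{bmatrix},\qquad Y(s)=U(s)^\top A(s)U(s)=H(s)^{-1}.
\]
\textbf{SMP-RCR} repeats this step at $m$ real points and keeps at most $p$ states each time. Since $A(s)U(s)=BY(s)$ and $B^\top U(s)=I_p$, the projected matrices at two points are the Loewner matrices
\begin{equation}\label{eq:loewner}
U(a)^\top CU(b)=\frac{Y(a)-Y(b)}{a-b},\qquad U(a)^\top GU(b)=\frac{aY(b)-bY(a)}{a-b}.
\end{equation}
For $a=b$ they equal $Y'(a)$ and $Y(a)-aY'(a)$.

For real $t>0$, $x^\top Y(t)x$ is the minimum of $v^\top A(t)v$ subject to $B^\top v=x$. Consequently
\begin{equation}\label{eq:mono}
Y(t)\preceq Y(t')\preceq (t'/t)\,Y(t)\qquad(0<t\le t').
\end{equation}
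For vectors $x\in\mathbb C^p$ and $p\times p$ matrices $Z$ we write
\[
\|x\|_{(t)}=\|Y(t)^{1/2}x\|,\qquad \|Z\|_{(t)}=\|Y(t)^{-1/2}ZY(t)^{-1/2}\| .
\]
Finally, $D_t$ is the matrix with rows $\sqrt{g_e}\,b_e^\top$ and $\sqrt{tc_e}\,b_e^\top$, so that $D_t^\top D_t=A(t)$.

\section{Square-Root Reduction Framework}

We first treat one frequency point. We then combine polylogarithmically many points into a passive model and analyze its error.

\subsection{Approximating One Point}

The \emph{cost} of a factorization $Z=P^\top Q$ is $\nnz(P)+\nnz(Q)$. The factors may be complex and may have any number of rows.

\begin{theorem}\label{th:point}
Let $0<\eta\le1/2$ and $\ell\ge\max\{10,\ln(p/\eta)\}$. Let $s\ne0$ satisfy $|\arg s|\le\pi/2+1/\ell$. Then each of $Y(s)$ and $sY'(s)$ is within $\eta$, in the norm $\|\cdot\|_{(|s|)}$, of a matrix that has a factorization of cost $O(p\eta^{-2}\ell^{11})$.
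\end{theorem}

Replacing $C$ by $|s|C$, we may assume $|s|=1$. The proof needs three lemmas. Put $\Lambda=2\ln(p+1)$, and let $|\Pi|$ denote the entrywise absolute value of a matrix $\Pi$.

\begin{lemma}\label{lem:loc}
For every real $t>0$ there is a real factorization $D_tU(t)=\Pi\Phi$ in which every row of $\Phi$ has at most two nonzeros, $\Phi^\top\Phi=Y(t)$, and $\||\Pi|\|\le\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:loc}. For a matrix $V$ with $p$ columns, define
\[
\|V\|_\circ=\|VY(1)^{-1/2}\|,\qquad \gamma(V)=\inf_{V=\Pi\Phi}\ \||\Pi|\|\,\|\Phi\|_\circ .
\]
Here $\Pi$ is complex, and $\Phi$ is real with at most two nonzeros per row. The function $\gamma$ is a norm. For the triangle inequality, scale two factorizations so that $\||\Pi_i|\|=\|\Phi_i\|_\circ$, place the $\Pi_i$ side by side, and stack the $\Phi_i$.

The matrix $D_1$ is $D_t$ with its rows scaled by at most $\max\{1,t^{-1/2}\}$, and $Y(t)\preceq\max\{1,t\}Y(1)$. Lemma~\ref{lem:loc} therefore gives
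\begin{equation}\label{eq:gamma}
\gamma\big(D_1U(e^y)\big)\le\Lambda e^{|y|/2}\qquad(y\in\mathbb R).
\end{equation}

Let $\cK_L$ be the closure of the set of products $V^\top V'$ with $\|V\|_\circ,\|V'\|_\circ\le1$ and $\gamma(V),\gamma(V')<L$. It is invariant under complex scalars of modulus at most one, and its elements satisfy $\|Z\|_{(1)}\le1$. It is also convex. Indeed, if $V_i=\Pi_i\Phi_i$ with $\|\Phi_i\|_\circ\le1$, then stacking $\sqrt\theta\,V_1$ on $\sqrt{1-\theta}\,V_2$ gives a matrix whose left factor is $\operatorname{diag}(\Pi_1,\Pi_2)$ and whose right factor has $\|\cdot\|_\circ\le1$.

\begin{lemma}\label{lem:sample}
Let $L\ge1$ and $0<\eta\le1$. Every $Z\in\cK_L$ is within $\eta$, in $\|\cdot\|_{(1)}$, of a matrix with a factorization of cost $O(pL^2\eta^{-2}\ln^2(2p/\eta))$.
\end{lemma}

The proof samples rows of the two factors and replaces each sampled row by an average of $\lceil L^2\rceil$ two-sparse vectors. The details are in Appendix~\ref{app:sample}. The next lemma is the central step.

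\begin{lemma}\label{lem:root}
Let $|s|=1$, $0<\delta\le1/10$ and $|\arg s|\le\pi/2+\delta$. Let $Z$ be $Y(s)$ or $sY'(s)$. For an absolute constant $c_0\ge1$, we have $Z=\sum_{k\ge0}Z_k$ with
\[
Z_k\in\beta_k\cK_{L_k},\qquad \beta_k=c_0\delta^{-2}e^{-(\pi/2-2\delta)k},\qquad L_k=c_0\Lambda e^{\pi k/2}.
\]
\end{lemma}

\begin{IEEEproof}
Firstly, we diagonalize the internal subsystem. Write $U_1=U(1)$. Choose a basis $\psi_i$ of the real vectors that vanish on the ports, with
\[
\psi_i^\top A(1)\psi_j=\delta_{ij},\qquad \psi_i^\top C\psi_j=x_i\delta_{ij},\qquad 0\le x_i\le1 .
\]
Let $d_i=U_1^\top C\psi_i=-U_1^\top G\psi_i$. If $x_i\in\{0,1\}$, then $d_i=0$ by semidefiniteness, and we discard the index. Otherwise put
\[
x_i=\frac1{1+\lambda_i},\qquad u_i=\ln\lambda_i,\qquad v_i=\frac{d_i}{\sqrt{x_i(1-x_i)}}.
\]
Bessel's inequality for the forms $C$ and $G$ gives $\sum d_id_i^\top/x_i\preceq U_1^\top CU_1$ and $\sum d_id_i^\top/(1-x_i)\preceq U_1^\top GU_1$. Adding these,
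\begin{equation}\label{eq:bessel}
\sum_iv_iv_i^\top\preceq Y(1).
\end{equation}
Solving $\psi_i^\top A(s)U(s)=0$ yields, for $|\im y|<\pi$,
\begin{align}
U(e^y)&=U_1-\sum_i\frac{\sinh(y/2)}{\cosh((u_i-y)/2)}\,\psi_iv_i^\top,\label{eq:U}\\
Y(s)&=U_1^\top GU_1+sU_1^\top CU_1-\sum_i\cosh^2(u_i/2)\,f_s(u_i)\,v_iv_i^\top,\label{eq:Y}
\end{align}
where
\[
f_s(u)=\frac{4(s-1)^2e^{2u}}{(1+e^u)^3(s+e^u)}.
\]
The matrices $U_1^\top GU_1$ and $U_1^\top CU_1$ are Gram matrices of subsets of the rows of $D_1U_1$. They lie in $\cK_{2\Lambda}$ by \eqref{eq:gamma}, and we put them into $Z_0$. It remains to treat the sum in \eqref{eq:Y}, with $f=f_s$ for $Y(s)$ and with $f=s\partial_sf_s$ for $sY'(s)$.

Secondly, we write $f$ as a superposition of squares. On the strip $|\im u|\le\pi/2-2\delta$ we have $|s+e^u|\ge\sin(\delta/2)(1+|e^u|)$ and $|1+e^u|\ge(1+|e^u|)/\sqrt2$. Thus $f$ is analytic there and $|f(u)|=O(\delta^{-2}e^{-2|\re u|})$. For real $a$ and $\tau$, let
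\[
F(a,\tau)=\frac1{2\pi}\int_{\mathbb R} f(a+y)\,e^{-y^2/2-\jmath\tau y}\,dy .
\]
Moving the contour to the appropriate edge of the strip gives
\begin{equation}\label{eq:F}
|F(a,\tau)|=O\big(\delta^{-2}e^{-2|a|}e^{-(\pi/2-2\delta)|\tau|}\big).
\end{equation}
Fourier inversion expresses $f(u)e^{-(u-a)^2/2}$ through $F(a,\cdot)$. Multiply that identity by $e^{-(u-a)^2/2}/\sqrt\pi$ and integrate over $a$. The result is
\begin{equation}\label{eq:square}
f(u)=\frac1{\sqrt\pi}\iint F(a,\tau)\,\varphi_{a,\tau}(u)^2\,d\tau\,da,\qquad
\varphi_{a,\tau}(u)=e^{-(u-a)^2/4+\jmath\tau(u-a)/2}.
\end{equation}

Thirdly, we lift each square to a matrix product. Define
\[
W_{a,\tau}=\sum_i\cosh(u_i/2)\,\varphi_{a,\tau}(u_i)\,D_1\psi_i\,v_i^\top .
\]
The vectors $D_1\psi_i$ are real and orthonormal. By \eqref{eq:square}, the sum to be treated therefore equals
\begin{equation}\label{eq:WW}
\frac1{\sqrt\pi}\iint F(a,\tau)\,W_{a,\tau}^\top W_{a,\tau}\,d\tau\,da ,
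\end{equation}
and by \eqref{eq:bessel} we have $\|W_{a,\tau}\|_\circ\le e^{1/4+|a|/2}$.

To bound $\gamma(W_{a,\tau})$, we express $W_{a,\tau}$ through eliminations at real points. By \eqref{eq:U}, the $2\pi\jmath$-periodic meromorphic function $\zeta\mapsto D_1U(e^{\zeta+\jmath\pi})$ equals
\[
D_1U_1-\sum_i\frac{\cosh(\zeta/2)}{\sinh((\zeta-u_i)/2)}\,D_1\psi_iv_i^\top .
\]
It is bounded as $|\re\zeta|\to\infty$, and its only poles in $|\im\zeta|\le\pi$ are at the $u_i$. After multiplication by $\varphi_{a,\tau}(\zeta)$, its residues in this strip add up to $-2W_{a,\tau}$. The residue theorem gives
\[
W_{a,\tau}=\frac1{4\pi\jmath}\int_{\mathbb R}\big[\varphi_{a,\tau}(y+\jmath\pi)-\varphi_{a,\tau}(y-\jmath\pi)\big]\,D_1U(e^y)\,dy .
\]
Since $|\varphi_{a,\tau}(y\pm\jmath\pi)|\le e^{\pi^2/4+\pi|\tau|/2-(y-a)^2/4}$, inequality \eqref{eq:gamma} yields
\[
\gamma(W_{a,\tau})=O\big(\Lambda e^{|a|/2}e^{\pi|\tau|/2}\big).
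\]

Finally, for $k\le|\tau|<k+1$ and $c_0$ large, these two bounds give $W_{a,\tau}^\top W_{a,\tau}\in e^{1/2+|a|}\cK_{L_k}$. Assign the part of \eqref{eq:WW} with $k\le|\tau|<k+1$, with a minus sign, to $Z_k$. The claim follows from \eqref{eq:F}, the convexity of $\cK_{L_k}$, and $\int e^{-|a|}da<\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:point}]
Apply Lemma~\ref{lem:root} with $\delta=1/\ell$. Choose $k_0=O(\ell)$ so that $\sum_{k>k_0}\beta_k\le\eta/2$, and drop those terms. For $k\le k_0$ we have $e^{2\delta k}=O(1)$, so $\beta_kL_k=O(\ell^3)$. Approximate $Z_k/\beta_k$ to within
\[
\eta_k=\frac{\eta}{2(k_0+1)\beta_k}
\]
by Lemma~\ref{lem:sample}, or by zero if $\eta_k\ge1$. The total error is at most $\eta$. Each term costs
\[
O\big(p\eta^{-2}(k_0+1)^2(\beta_kL_k)^2\ell^2\big)=O(p\eta^{-2}\ell^{10}).
\]
Stacking the $O(\ell)$ factorizations completes the proof.
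\end{IEEEproof}

The exponent $2$ comes from an exact cancellation. On the imaginary axis, the component of frequency $\tau$ has weight $e^{-\pi|\tau|/2}$. Recovering it from real points amplifies the data by $e^{\pi|\tau|}$, but recovering its square root amplifies them by only $e^{\pi|\tau|/2}$. Without the square root, the same calculation gives $\eta^{-4}$.

\subsection{Approximating a Band}

Rescale frequency so that $\omega=1$, and let $0<\eps\le1$. For a large absolute constant $c_1$, put
\[
\ell=c_1\ln(2p\kappa/\eps),\qquad \eta=\eps\ell^{-6},\qquad h=\ell^{-2},\qquad \vartheta=\pi/2+1/\ell .
\]
Then $\ell\ge\max\{10,\ln(p/\eta),\ln\kappa\}$. The implied constants in bounds expressed through $\ell$ do not depend on $c_1$.

The frequency points $s_1,\dots,s_m$ are the numbers $e^{\nu h\pm\jmath\vartheta}$, where $\nu$ ranges over the integers with $-\ell\le\nu h\le2\ell$. Thus $m=O(\ell^3)$. With $t_k=|s_k|$, distinct points satisfy
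\begin{equation}\label{eq:gap}
|s_k-s_l|\ge\tfrac h2\max\{t_k,t_l\}.
\end{equation}

A state is a tuple $z=(z_1,\dots,z_m)$ of vectors in $\mathbb C^p$ in which conjugate points carry conjugate vectors. It represents the real node voltages $\cU z=\sum_kU(s_k)z_k$, whose port part is $x=\sum_kz_k$. As real coordinates we take the real and imaginary parts of the $z_k$ with $\im s_k>0$, except that one real part is replaced by $x$, which is listed first. We identify quadratic forms with their symmetric matrices in these $mp$ coordinates. Define
\[
\cG=\cU^\top G\,\cU,\qquad \cC=\cU^\top C\,\cU,\qquad
\cR_G(z)=\sum_k\|z_k\|_{(t_k)}^2,\qquad \cR_C(z)=\sum_k\frac{\|z_k\|_{(t_k)}^2}{t_k}.
\]

By \eqref{eq:loewner}, these four forms can be written in terms of $Y(s_k)$, $s_kY'(s_k)$ and $Y(t_k)$. Replace each of these matrices by its approximation from Theorem~\ref{th:point}, or by its exact factorization $I_p^\top Z$ if that is cheaper. Each then has cost
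\[
N=O\big(\min\{p\eta^{-2}\ell^{11},p^2\}\big).
\]
Taking real parts gives quadratic forms $\widetilde\cG$, $\widetilde\cC$, $\widetilde\cR_G$, $\widetilde\cR_C$. The last two lie between $1/2$ and $3/2$ times $\cR_G$ and $\cR_C$, respectively.

The first two may be indefinite, so we bound their errors. Let $t_k\ge t_l$ and write $n_k=\|z_k\|_{(t_k)}$. By \eqref{eq:mono}, the errors in $z_k^\top Y(s_k)z_l$ and $z_k^\top Y(s_l)z_l$ are at most $\eta\sqrt{t_k/t_l}\,n_kn_l$ and $\eta n_kn_l$, respectively. By \eqref{eq:loewner} and \eqref{eq:gap}, the $(k,l)$ and $(l,k)$ terms of $\cG$ have error $O(\eta/h)\,n_kn_l$, and those of $\cC$ have error $O(\eta/h)\,n_kn_l/\sqrt{t_kt_l}$. The same bounds hold for $k=l$. Summing and using the Cauchy--Schwarz inequality,
\[
|\widetilde\cG-\cG|\le\rho\,\cR_G,\qquad |\widetilde\cC-\cC|\le\rho\,\cR_C,\qquad 0<\rho=O(\eta m/h)=O(\eps/\ell).
\]
We restore passivity by setting
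\begin{equation}\label{eq:model}
\widehat\cG=\widetilde\cG+4\rho\widetilde\cR_G,\qquad \widehat\cC=\widetilde\cC+4\rho\widetilde\cR_C .
\end{equation}
Both forms are positive definite, because
\begin{equation}\label{eq:sandwich}
\rho\cR_G\preceq\widehat\cG-\cG\preceq7\rho\cR_G,\qquad \rho\cR_C\preceq\widehat\cC-\cC\preceq7\rho\cR_C .
\end{equation}

\subsection{Error Analysis}

\begin{theorem}\label{th:error}
Let $\widehat Y(s)$ be the Schur complement of $\widehat\cG+s\widehat\cC$ onto the coordinates $x$. If $c_1$ is a sufficiently large absolute constant, then $\|\widehat Y(s)-Y(s)\|_{(|s|)}\le\eps/8$ for every $s\in\mathbb B$.
\end{theorem}

\begin{IEEEproof}
A discretized Cauchy integral reproduces $U(s)$ from the $U(s_k)$ with bounded coefficients. The resulting trial state has small energy in the perturbations \eqref{eq:sandwich}, and this energy controls the error. Appendix~\ref{app:error} gives the complete argument.
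\end{IEEEproof}

\section{Sparse Realization}

The forms \eqref{eq:model} have short expressions as sums of products, but multiplying the products out would destroy their sparsity. Auxiliary nodes avoid this.

\begin{lemma}\label{lem:real}
Suppose a quadratic form on $\mathbb R^d$ is a sum of products of two linear forms, with $M$ nonzero coefficients in total. Then its matrix is $\Delta-R^\top R$, where $\Delta$ is diagonal and $\nnz(R)=O(M\ln(2d))$.
\end{lemma}

\begin{IEEEproof}
Write each product as $\alpha\alpha'=\frac14(\alpha+\alpha')^2-\frac14(\alpha-\alpha')^2$. Each negative square gives a row of $R$. For a positive square, split the linear form into two parts $\alpha_1,\alpha_2$ with disjoint supports of nearly equal size, and use
\[
(\alpha_1+\alpha_2)^2=2\alpha_1^2+2\alpha_2^2-(\alpha_1-\alpha_2)^2 .
\]
Repeat on the positive squares. After at most $\lceil\log_2d\rceil$ levels, each involves one variable and goes into $\Delta$. Every level adds $O(M)$ nonzeros to $R$.
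\end{IEEEproof}

Apply the lemma to obtain $\widehat\cG=\Delta_G-R_G^\top R_G$ and $\widehat\cC=\Delta_C-R_C^\top R_C$, where $R_G$ and $R_C$ have no zero rows. The \textbf{SQRT-RCR} model is
\begin{equation}\label{eq:final}
\widehat G=\begin{bmatrix}\Delta_G&R_G^\top&0\\R_G&I&0\\0&0&0\end{bmatrix},\qquad
\widehat C=\begin{bmatrix}\Delta_C&0&R_C^\top\\0&0&0\\R_C&0&I\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:main}
For every $p$-port RC network as in Section II, every $0<\eps\le1$ and every band $\mathbb B$ of ratio $\kappa$, there is a passive model of size
\[
O\big(\min\{p/\eps^2,\,p^2\}\,\ln^{33}(2p\kappa/\eps)\big)
\]
such that, for all $s\in\mathbb B$,
\[
\big\|H(|s|)^{-1/2}\big(\widehat H(s)-H(s)\big)H(|s|)^{-1/2}\big\|\le\eps\qquad\text{and}\qquad E(s)\le\eps .
\]
\end{theorem}

\begin{IEEEproof}
The nonzero $2\times2$ block of each matrix in \eqref{eq:final} has a positive definite Schur complement, namely $\widehat\cG$ or $\widehat\cC$. Hence the model is passive. For $s\neq0$, eliminating the last two blocks of $\widehat G+s\widehat C$ leaves exactly $\widehat\cG+s\widehat\cC$. Thus $\widehat H=\widehat Y^{-1}$.

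By Theorem~\ref{th:error}, the first inequality in \eqref{eq:H}, and a Neumann series, the first error in the statement is at most
\[
\frac{2\,\eps/8}{1-\sqrt2\,\eps/8}\le\frac\eps3 .
\]
The second inequality in \eqref{eq:H} then gives $E(s)\le\sqrt2\,\eps/3$.

Each form in \eqref{eq:model} uses $O(m^2)$ factorizations of cost $N$, and each entry of each $z_k$ involves $O(m)$ real coordinates. Lemma~\ref{lem:real} therefore applies with $d=mp$ and $M=O(m^3N)$. The size is $O(mp+m^3N\ell)$. Substituting $m=O(\ell^3)$ and $N=O(\min\{p\eps^{-2}\ell^{23},p^2\})$ gives the bound.
\end{IEEEproof}

The first error bound is relative in every port direction, so it also covers responses far smaller than $\|H\|$.

\section{Lower Bounds}

In this section a model may have any order, and it need not be symmetric or passive.

\subsection{Number of Nonzeros}

The next proof follows the counting approach to sketching lower bounds \cite{CKST}. Model entries are real numbers of unlimited precision, so we count sign patterns instead of bit strings. We use the following bound \cite{Warren,PR}: $M$ real polynomials of degree at most $D$ in $K\le M$ variables take at most $(8eDM/K)^K$ sign patterns in $\{-,0,+\}^M$.

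\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $p\ge2$ and $0<\eps\le c$, there is a $p$-port network such that every model with $E(s)\le\eps$ at even one point $s$ has size at least $c\min\{p/\eps^2,p^2\}/\ln p$.
\end{theorem}

\begin{IEEEproof}
Let $d=\min\{p,\lfloor10^{-5}\eps^{-2}\rfloor\}$, which is at least $2$ for small $c$. Take $p$ nodes, all of them ports, and form $\lfloor p/d\rfloor$ disjoint groups of $d$ nodes. The number $M$ of pairs within groups satisfies $pd/8\le M\le p^2$. For each of the $2^M$ graphs on these pairs, with adjacency matrix $J$, let $G=I-J/(2d)$ and $C=0$. This is a resistor network with $\frac12I\preceq G\preceq\frac32I$.

Suppose a model has $E(s)\le\eps\le1/6$. Then $\|\widehat H(s)-G^{-1}\|\le2\eps$. Hence $\widehat Y=\widehat H(s)^{-1}$ exists and $\|\widehat Y-G\|\le9\eps$. Declare a pair $i<j$ to be an edge if $\re\widehat Y_{ij}+1/(4d)<0$. Every wrong decision gives an entry of $\widehat Y-G$ of modulus at least $1/(4d)$. The number of wrong decisions is thus at most
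\[
16d^2\|\widehat Y-G\|_F^2\le1296\,\eps^2d^2p\le M/4 .
\]
One string of decisions can therefore serve at most $2^{0.82M}$ graphs.

Now suppose that every graph has such a model of size at most $N$. We may assume $2N\le M$. The complex matrix $\widehat A=\widehat G+s\widehat C$ is nonsingular and has at most $N$ nonzeros, so its order is at most $N$. There are at most $N^{2N+1}$ choices of an order and of a list of $N$ positions containing the support. For each choice, $\widehat A$ depends on at most $2N$ real variables.

Because $\widehat H(s)$ is invertible, $\det\widehat A_I\ne0$, and $\widehat Y_{ij}$ is a minor of $\widehat A$ divided by $\det\widehat A_I$. After multiplication by $|\det\widehat A_I|^2$, each decision is determined by the sign of a real polynomial of degree at most $2N$. Hence at most $N^{2N+1}(8eM)^{2N}=p^{O(N)}$ strings occur. This number must be at least $2^{0.18M}$, so $N=\Omega(pd/\ln p)$.
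\end{IEEEproof}

Theorems~\ref{th:main} and~\ref{th:lower} show how far the size of \textbf{SMP-RCR} can be improved in the worst case. For $\eps\le\min\{c,p^{-1/2}\}$, its $O(mp^2)$ bound is within a factor $O(m\ln p)$ of what any method must use. For larger $\eps\le c$, the term $p^2$ can be replaced by $p/\eps^2$ and by nothing smaller, apart from logarithms.

\subsection{Fill-In}

The experiments in \cite{SMP} time a sparse direct solver. Expander graphs are known to force quadratic fill \cite{LRT}. We observe that neither approximation nor auxiliary nodes remove this obstruction.

\begin{theorem}\label{th:fill}
There is an absolute constant $c>0$ such that, for all large even $p$, some $p$-port network with $O(p)$ elements has the following property. If a model has $E(s)\le c$, then the undirected graph of $\widehat G+s\widehat C$ has treewidth at least $cp$. Hence its symbolic factorization has $\Omega(p^2)$ entries under every symmetric ordering.
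\end{theorem}

\begin{IEEEproof}
Let $J$ be the adjacency matrix of a cubic graph on $p$ nodes in which every set $S$ with $|S|\le p/2$ has at least $\alpha|S|$ outgoing edges. Here $0<\alpha\le1$ is absolute. All nodes are ports. Take $G=I-\theta J$ with $\theta=1/100$, and $C=0$. Then $\|H-I-\theta J\|\le\theta/10$.

If the model graph has treewidth $w$, then some set $X$ of at most $w+1$ nodes separates the other nodes into two sides, each with at most $2p/3$ ports \cite{RS}. Let $S$ and $T$ be the ports on the two sides. The nullity theorem \cite{FM} states that, for a nonsingular $r\times r$ matrix $M$,
\[
\operatorname{rank}(M^{-1})_{V_1,V_2}=\operatorname{rank}M_{V_2^c,V_1^c}+|V_1|+|V_2|-r .
\]
Applied to the two sides, it gives $\operatorname{rank}\widehat H_{S,T}\le2|X|-|X|=|X|$.

Suppose $|X|\le\alpha p/200$. Then $|S|,|T|\ge p/4$, and at least $\alpha p/8$ edges of the cubic graph join $S$ to $T$. A greedy choice finds among them an induced matching of size at least $\alpha p/104$. The block of $H$ on the endpoints of this matching is within $\theta/10$ of $\theta I$. For $c\le\theta/4$, the same block of $\widehat H$ differs from it by at most $\theta/2$ and is nonsingular. This contradicts the rank bound, so $w+1>\alpha p/200$. Finally, every symmetric elimination ordering creates a clique on at least $w+1$ nodes.
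\end{IEEEproof}

\section{Conclusion}

Up to logarithmic factors in $p$, $\kappa$ and $1/\eps$, the worst-case size of a passive reduced model of a $p$-port RC network on a band of ratio $\kappa$ is $\min\{p/\eps^2,p^2\}$, for $\eps$ below an absolute constant. The square-root decomposition is what lets imaginary frequencies be handled at the cost of real ones. In the worst case, the saving concerns storage and matrix-vector products and does not extend to symbolic fill. We have not determined the correct logarithmic factors or the time needed to construct the model.

\appendices

\section{Proof of Localization (Lemma~\ref{lem:loc})}\label{app:loc}

The entropy argument is that of \cite{GNS}, which bounds the full transfer current matrix in terms of $\ln n$. We run the heat flow on the terminals only and move the test weights there by harmonic measure. This replaces $n$ by $p+1$.

Give each branch the conductance $w_e=g_e$ or $w_e=tc_e$. Let $\mathcal T$ consist of the ports and the ground. The Schur complement $L$ of the full Laplacian onto $\mathcal T$ is the Laplacian of a connected graph, with edges $f$ and weights $y_f>0$. Deleting its ground row and column gives $Y(t)$.

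For every node $v$, including the ground, let $h_v$ be its harmonic measure. This is the probability vector on $\mathcal T$ for which $v\mapsto h_v^\top x$ is the harmonic extension of $x\in\mathbb R^{\mathcal T}$. Let $\bar F$ have rows $\sqrt{w_e}(h_u-h_v)^\top$ for $e=uv$. Let $\bar\Phi$ be the weighted incidence matrix with $\bar\Phi^\top\bar\Phi=L$, and put $\Pi=\bar FL^+\bar\Phi^\top$. The rows of $\bar F$ sum to zero, so $\Pi\bar\Phi=\bar F$. Deleting the ground column gives $\Pi\Phi=D_tU(t)$ and $\Phi^\top\Phi=Y(t)$.

It suffices to bound $\phi^\top|\Pi|\chi$ for positive unit vectors $\phi$ and $\chi$. Define
\[
\mu_i=\sum_{e=uv}\phi_e^2\big(h_u(i)+h_v(i)\big)+\sum_{f\ni i}\chi_f^2\qquad(i\in\mathcal T).
\]
Then $\mu_i>0$ and $\sum_i\mu_i=4$. Let $M=\operatorname{diag}(\mu)$ and $K_\tau=e^{-\tau M^{-1}L}M^{-1}$. This matrix is symmetric, is entrywise positive for $\tau>0$, and satisfies $K_\tau\mu=\mathbf 1$ and $K_\tau MK_\tau=K_{2\tau}$. For vectors $a,b$ with zero sum,
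\[
a^\top L^+b=\int_0^\infty a^\top K_\tau b\,d\tau=2\int_0^\infty a^\top K_\tau MK_\tau b\,d\tau .
\]
Let $k=k_{i,\tau}$ be the harmonic extension of column $i$ of $K_\tau$, and let $\nabla$ denote the difference across an edge. Then
\begin{equation}\label{eq:Pi}
\Pi_{ef}=2\int_0^\infty\sum_i\mu_i\,\sqrt{w_e}\,\nabla_ek\ \sqrt{y_f}\,\nabla_fk\ d\tau .
\end{equation}
Since $k$ is harmonic off $\mathcal T$,
\[
I_i(\tau):=\sum_fy_f\,\nabla_fk\,\nabla_f\ln k=\sum_ew_e\,\nabla_ek\,\nabla_e\ln k .
\]
The inequality $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$ and the Cauchy--Schwarz inequality give
\[
\sum_e\phi_e\sqrt{w_e}\,|\nabla_ek|\le\sqrt{\sigma I_i},\qquad
\sum_f\chi_f\sqrt{y_f}\,|\nabla_fk|\le\sqrt{\sigma' I_i},
\]
where $\sigma=\sum_{e=uv}\phi_e^2\frac{k(u)+k(v)}2$ and $\sigma'=\sum_{f=uv}\chi_f^2\frac{k(u)+k(v)}2$. The choice of $\mu$ makes $\sigma+\sigma'=\frac12\sum_j\mu_jk(j)=\frac12$. So the product of the two sums is at most $I_i/4$.

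The quantity $\sum_j\mu_jk(j)\ln k(j)$ has derivative $-I_i(\tau)$. It decreases from $\ln(1/\mu_i)$ at $\tau=0$ to $\ln(1/4)$ at infinity. By \eqref{eq:Pi},
\[
\phi^\top|\Pi|\chi\le\frac12\sum_i\mu_i\ln\frac4{\mu_i}\le2\ln(p+1).
\]

\section{Proof of Sampling (Lemma~\ref{lem:sample})}\label{app:sample}

We use two published inequalities.
\begin{itemize}
\item If independent centered vectors in a Hilbert space have norms at most $a_j$, then their sum has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum a_j^2))$ \cite{Pinelis}.
\item Let $S=\sum S_j$ be a sum of independent centered complex $p\times p$ matrices. Put $v=\max\{\|\E SS^*\|,\|\E S^*S\|\}$ and $b^2=\E\max_j\|S_j\|^2$. Then $\E\|S\|=O(\sqrt{v\ln(2p)}+b\ln(2p))$ \cite{Tropp}.
\end{itemize}

At the expense of halving $\eta$, assume $Z=V^\top V'$ as in the definition of $\cK_L$. Multiply all rows by $Y(1)^{-1/2}$. Norms then become Euclidean, while sparsity still refers to the original coordinates.

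Write $V=\Pi\Phi$ with $\||\Pi|\|\le L$ and $\|\Phi\|\le1$, where $\Phi$ has no zero rows. Let $v_e^\top$ and $\phi_f^\top$ be the rows of $V$ and $\Phi$. The vector $q=(\|\phi_f\|)_f$ has $\|q\|^2\le p$. Put
\[
\bar q=\sum_{j\ge0}\Big(\frac{|\Pi|^\top|\Pi|}{2L^2}\Big)^jq,\qquad \alpha=|\Pi|\,\bar q .
\]
Entrywise, $\bar q\ge q$ and $|\Pi|^\top\alpha\le2L^2\bar q$. Also $\|\alpha\|^2\le4L^2p$.

For each row $e$, let $\xi_e$ equal $(\Pi_{ef}/|\Pi_{ef}|)\,\alpha_e\phi_f/\bar q_f$ with probability $|\Pi_{ef}|\bar q_f/\alpha_e$. If $\alpha_e=0$, let $\xi_e=0$. Then $\E\xi_e=v_e$, $\|\xi_e\|\le\alpha_e$, and
\[
\sum_e\E\,\xi_e\xi_e^*=\sum_f\frac{(|\Pi|^\top\alpha)_f}{\bar q_f}\,\phi_f\phi_f^\top\preceq2L^2I .
\]
Let $\tilde v_e$ be the mean of $D=\lceil L^2\rceil$ independent copies of $\xi_e$. It has at most $2D$ nonzeros. With $\sigma_e^2=\|v_e\|^2+\alpha_e^2/D$, we obtain
\[
\sum_e\E\,\tilde v_e\tilde v_e^*\preceq3I,\qquad \E\|\tilde v_e\|^2\le\sigma_e^2,\qquad \sum_e\sigma_e^2\le5p .
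\]
The first quoted inequality gives $\Pr\{\|\tilde v_e\|>(1+u)\sigma_e\}\le2e^{-u^2/8}$. Define $\tilde v'_e$ and $\sigma'_e$ from $V'$ in the same way, independently.

Choose $e$ with probability $\pi_e$ proportional to $\sigma_e^2+\sigma_e'^2$, and set $X=\pi_e^{-1}\tilde v_e\tilde v_e'^\top$. Then $\E X=Z$. Since $\sigma_e^2+\sigma_e'^2\le10p\,\pi_e$, both $\E XX^*$ and $\E X^*X$ are at most $30pI$. For $K$ independent copies of $X$, the tail bound gives $\E\max_j\|X_j\|^2=O(p^2\ln^2(2K))$. By the second quoted inequality,
\[
\E\Big\|\frac1K\sum_jX_j-Z\Big\|=O\Big(\sqrt{\frac{p\ln(2p)}K}+\frac{p\ln(2p)\ln(2K)}K\Big).
\]
This is at most $\eta/2$ for some $K=O(p\eta^{-2}\ln^2(2p/\eta))$. Some outcome attains this error, and its factorization has cost at most $4DK$.

\section{Proof of the Band Error Bound (Theorem~\ref{th:error})}\label{app:error}

Fix $s\in\mathbb B$, and let $t=|s|$ and $\zeta=\ln s$.

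\emph{Interpolation.} We first find complex numbers $\theta_k$ such that
\begin{equation}\label{eq:interp}
\sum_k\theta_k=1,\qquad \sum_k|\theta_k|^2\Big(\frac t{t_k}+\frac{t_k}t\Big)=O(1),\qquad \|D_t\,\mathcal E\,Y(t)^{-1/2}\|=O(e^{-\ell}),
\end{equation}
where $\mathcal E=\sum_k\theta_kU(s_k)-U(s)$.

Let $f(\xi)=D_tU(e^\xi)Y(t)^{-1/2}$. Apply \eqref{eq:bessel} and \eqref{eq:U} to the network with $C$ replaced by $tC$. They show that $f$ is analytic on $|\im\xi|\le3\pi/4$, with $\|f(\xi)\|=O(e^{|\re(\xi-\zeta)|/2})$. Cauchy's formula gives
\[
f(\zeta)=\frac1{2\pi\jmath}\Big(\int_{\im\xi=-\vartheta}-\int_{\im\xi=\vartheta}\Big)\frac{f(\xi)\,e^{-(\xi-\zeta)^2}}{\xi-\zeta}\,d\xi ,
\]
where both lines run from left to right.

Suppose a function is analytic and decays uniformly in a strip of half-width $a$, and its absolute integral along every horizontal line is at most $M$. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ \cite[Theorem 5.1]{TW}. Here we may take $a=1/(2\ell)$ and $M=O(\ell)$, so the error is $O(\ell e^{-\pi\ell})$. The nodes outside $-\ell\le\re\xi\le2\ell$ have $|\re(\xi-\zeta)|\ge\ell$, and they contribute $O(e^{-\ell})$ in total.

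The remaining nodes are the $\ln s_k$, and their coefficients satisfy $|\theta_k|=O(h\ell\,e^{-\ln^2(t_k/t)})$. The second sum in \eqref{eq:interp} is therefore $O(h\ell^2)=O(1)$. The same quadrature applied to $f=1$ shows that $\sum\theta_k=1+O(e^{-\ell})$. Correcting one coefficient with $|\ln(t_k/t)|\le1$ gives all of \eqref{eq:interp}.

\emph{Energy of the trial state.} The complexification of the state space consists of all tuples in $(\mathbb C^p)^m$. The formulas for $\cU z$ and for the port part remain valid on it. So do the formulas for $\cR_G$ and $\cR_C$, read as Hermitian forms. Let $T$ send $x\in\mathbb C^p$ to the state $(\theta_kx)_k$. This state has port part $x$, and $\cU T=U(s)+\mathcal E$. The port rows of $\mathcal E$ vanish. Write
\[
\cA(s)=\widehat\cG+s\widehat\cC=\cU^\top A(s)\,\cU+\Gamma(s).
\]
By \eqref{eq:sandwich}, $\Gamma$ is a passive pencil. Define
\[
\nu^2=\max_{\|x\|_{(t)}=1}\Big((\mathcal Ex)^*A(t)\,\mathcal Ex+(Tx)^*\Gamma(t)\,Tx\Big).
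\]
By \eqref{eq:mono}, \eqref{eq:sandwich} and \eqref{eq:interp},
\[
\nu^2\le O(e^{-2\ell})+7\rho\sum_k|\theta_k|^2\Big(1+\frac t{t_k}\Big)\max\Big\{1,\frac{t_k}t\Big\}=O(e^{-2\ell}+\eps/\ell).
\]

\emph{From energy to error.} Let the subscript $I$ select the coordinates other than $x$. Since the port block of $T$ is the identity,
\begin{equation}\label{eq:schur}
\widehat Y(s)=T^\top\cA(s)T-\big(\cA(s)T\big)_I^\top\,\cA_I(s)^{-1}\,\big(\cA(s)T\big)_I .
\end{equation}
The columns of $A(s)U(s)$ are supported on the ports. The first term of \eqref{eq:schur} is therefore
\[
Y(s)+\mathcal E^\top A(s)\mathcal E+T^\top\Gamma(s)T .
\]
By \eqref{eq:sector} and the Cauchy--Schwarz inequality, it is within $\nu^2$ of $Y(s)$ in $\|\cdot\|_{(t)}$.

If a state $w$ has zero port part, then so does $\cU w$. Hence
\[
|w^\top\cA(s)Tx|=|(\cU w)^\top A(s)\mathcal Ex+w^\top\Gamma(s)Tx|\le\nu\,\big(w^*\cA(t)w\big)^{1/2}\,\|x\|_{(t)} .
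\]
Thus $\|\cA_I(t)^{-1/2}(\cA(s)T)_IY(t)^{-1/2}\|\le\nu$. By \eqref{eq:sector} applied to $\cA_I$, the second term of \eqref{eq:schur} has $\|\cdot\|_{(t)}$-norm at most $\sqrt2\,\nu^2$. Altogether,
\[
\|\widehat Y(s)-Y(s)\|_{(t)}\le(1+\sqrt2)\,\nu^2=O(e^{-2\ell}+\eps/\ell),
\]
which is at most $\eps/8$ when $c_1$ is large enough.

\end{document}
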